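# When does dearer reinsurance mean less reinsurance? A characterization of distortions among star-shaped risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chi, Lin and Tan study an insurer that values its liability by the cost-of-capital method and buys reinsurance priced by a market factor. With capital set by value at risk (VaR) or conditional value at risk (CVaR), the insurer cedes less when the market factor becomes more concordant with the loss. We determine how far this conclusion extends among star-shaped monetary risk measures with a mild continuity property. Fix any loss with finite mean and a positive continuous density on an interval starting at zero. The conclusion holds if and only if the risk measure agrees with a distortion risk measure on all retained losses. The same criterion governs increases in the Esscher parameter, provided that additional cover strictly reduces the capital at risk. Thus, for every such loss, an insurer using an expectile above the mean recovers more on some claims after some Esscher price increase. The failure can be almost total. There are coherent risk measures arbitrarily close to CVaR for which an arbitrarily small price increase moves the expected ceded share from almost zero to almost one. Finally, examples show that the characterization fails without star-shapedness, and also when the cost-of-capital rate equals one.

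**Key-words:** Optimal reinsurance; Comparative statics; Cost of capital; Distortion risk measure; Economic premium principle; Star-shaped risk measure.

## 1 Introduction

Reinsurance prices move with market conditions, and a model of reinsurance demand should predict how buyers respond. The economic premium principle of Bühlmann (1980) is a natural setting for this question. It prices a ceded loss by its expectation weighted with a market factor, and it contains the weighted premiums of Furman and Zitikis (2009).

Chi et al. (2017) combine this principle with a cost-of-capital objective and obtain three comparative results under VaR and CVaR. The insurer cedes less if the copula of the market factor and the loss increases pointwise (their Proposition 4.3). If the loss is stochastically increasing in the market variable, it also cedes less when the market factor increases in convex order, and in particular when the Esscher parameter rises (their Proposition 4.4 and Corollary 4.1). In each case every admissible contract becomes weakly more expensive.

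Their argument carries over to distortion risk measures, for which contracts can be optimized layer by layer. See Assa (2015), Cheung and Lo (2017) and, for heterogeneous beliefs, Boonen and Ghossoub (2021). One might expect it to go much further. The classical examples in which insurance demand rises with price rely on wealth effects (Hoy and Robson, 1981), and a translation invariant objective has none.

In this paper we show that it goes no further within the star-shaped risk measures of Castagnoli et al. (2022), a class that contains VaR and all normalized convex risk measures. We fix an integrable loss with a positive continuous density and impose a mild continuity condition on the risk measure. Then the concordance result holds precisely when the risk measure is a distortion on the retained losses. The same is true of the Esscher result if additional cover strictly reduces the capital at risk. We also show that the comparative results can be almost completely reversed arbitrarily close to CVaR.

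Risk measures have been characterized by their economic implications before. Wang et al. (2022) obtain mixtures of CVaR and the mean from the efficiency of deductible contracts. The closest result we know is Theorem 4.2 of Whitmeyer (2026). It derives Yaari's dual utility from monotone choices in all finite decision problems with commonly ranked states and statewise increasing differences. Our theorem differs in three respects. First, it uses a single loss and a single feasible set, and only a linear premium varies. The insurer cannot be made to choose between two selected contracts. Second, it assumes neither law invariance nor convexity, and it asks only that indemnities be ordered pointwise. Third, the conclusion is false in our setting without star-shapedness, so a different argument is required.

Section 2 describes the model and Section 3 states the characterization. Section 4 concerns the size of the failure, and Section 5 the role of the assumptions. Section 6 concludes. All proofs are in the Appendix.

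## 2 The model

The loss $X$ has finite mean, takes values in $I=(0,\omega)$ with $0<\omega\le\infty$, and has a continuous, strictly positive density on $I$. Write $S(t)=P(X>t)$. The probability space also carries a uniform variable $V$ on $(0,1)$ that is independent of $X$. The words "increasing" and "decreasing" are used in the weak sense.

A contract is a ceded loss function $f$, with retained loss $R_f(x)=x-f(x)$. The admissible set is
$$\mathcal C=\{f:\ f(0)=0,\ f\text{ and }R_f\text{ are increasing}\}.$$
A market factor is a variable $M\ge0$ with $E[M]=1$ and $E[MX]<\infty$. The premium is
$$\pi_M(f(X))=E[Mf(X)]=\int_I S^M(t)f'(t)\,dt,\qquad S^M(t)=E[M\mathbb 1_{\{X>t\}}].\tag{2.1}$$
We call $S^M$ the *price curve*. For a risk measure $\varphi$ and a cost-of-capital rate $\delta\in(0,1)$, the insurer minimizes the risk-adjusted liability of Chi et al. (2017), which equals
$$L_f=(1-\delta)E[R_f(X)]+\delta\,\varphi(R_f(X))+\pi_M(f(X)).\tag{2.2}$$

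We use the following conditions. They, and the finiteness of $\varphi$, are needed only on the variables $R_f(X)+c$ with $f\in\mathcal C$ and $c\in\mathbb R$.

- **(A1)** $\varphi$ is monotone, $\varphi(Y+c)=\varphi(Y)+c$, and $\varphi(0)=0$.
- **(A2)** $\varphi$ is star-shaped: $\varphi(\lambda Y)\le\lambda\varphi(Y)$ for $0\le\lambda\le1$.
- **(A3)** $\varphi(R_{f_n}(X))\to\varphi(R_f(X))$ whenever $f_n\to f$ pointwise in $\mathcal C$.

Condition (A3) guarantees that optimal contracts exist. It follows from (A1) when $X$ is bounded, and it always holds for VaR and CVaR. For Esscher premiums we add the condition that extra cover strictly reduces the capital at risk.

- **(A4)** If $f,\tilde f\in\mathcal C$ and $f-\tilde f$ is increasing and not identically zero on $I$, then
$$\varphi(R_f(X))-E[R_f(X)]<\varphi(R_{\tilde f}(X))-E[R_{\tilde f}(X)].$$

A *distortion function* is an increasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. The distortion risk measure $\rho_h$ is the Choquet integral with respect to $h\circ P$. In particular,
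$$\rho_h(R_f(X))=\int_I h(S(t))R_f'(t)\,dt.\tag{2.3}$$
The choices $h(s)=\mathbb 1_{\{s>\alpha\}}$ and $h(s)=\min\{1,s/\alpha\}$ give $VaR_\alpha$ and $CVaR_\alpha$.

**Definition 2.1.** Two market factors $(M_1,M_2)$ form

1. a *concordance pair* if they have the same distribution and $(M_1,X)$, $(M_2,X)$ admit copulas $C_1\le C_2$;
2. an *Esscher pair* if $M_i=e^{t_iZ}/E[e^{t_iZ}]$, where $0<t_1<t_2$, the variable $Z\ge0$ is bounded, and $P(X>x\mid Z=z)$ is increasing in $z$ for each $x$.

In both cases $S^{M_1}\le S^{M_2}$ (Chi et al., 2017, proofs of Proposition 4.3 and Corollary 4.1). Hence no contract is cheaper under $M_2$.

**Definition 2.2.** The pair $(M_1,M_2)$ produces a *reversal* if there is an $x\in I$ such that $f_2(x)>f_1(x)$ for every $f_1$ optimal under $M_1$ and every $f_2$ optimal under $M_2$.

Thus no rule for breaking ties can remove a reversal.

## 3 Risk measures without reversals

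The following theorem is our main result.

**Theorem 3.1.** *Fix $X$ and $\delta$ as in Section 2, and let $\varphi$ satisfy (A1)–(A3). The following statements are equivalent.*

*(i) No concordance pair produces a reversal.*

*(ii) There is a distortion function $h$ such that $\varphi(R_f(X))=\rho_h(R_f(X))$ for all $f\in\mathcal C$.*

*If (A4) also holds, they are equivalent to*

*(iii) No Esscher pair produces a reversal.*

We make three remarks.

- The loss is given in advance. If (ii) fails for an exponential, lognormal or Pareto loss on $(0,\infty)$ with finite mean, a reversal occurs for that loss.
- Simple markets suffice. The proof uses market factors with two values for (i), and a variable $Z$ with three values for (iii).
- Esscher pairs satisfy the hypotheses of Proposition 4.4 of Chi et al. (2017). Under (A4), the theorem therefore marks the limit of their convex order result as well.

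Statement (ii) fails for many familiar criteria.

**Corollary 3.1.** *Fix $X$ and $\delta$ as in Section 2. Some concordance pair and some Esscher pair produce reversals in each of the following cases.*

*(a) $\varphi$ is a real-valued, law-invariant coherent risk measure on $L^q$ that is not comonotonic additive, where $1\le q<\infty$ and $X\in L^q$.*

*(b) $\varphi(Y)=\gamma^{-1}\log E[e^{\gamma Y}]$, where $\gamma>0$ and $E[e^{\gamma X}]<\infty$.*

*(c) $\varphi(Y)=CVaR_\alpha(Y+N)-CVaR_\alpha(N)$, where $0<\alpha<1$ and $N$ is a non-degenerate normal variable independent of $X$.*

*Some concordance pair also produces a reversal when*

*(d) $\varphi=\max\{VaR_\alpha,CVaR_\beta\}$ with $0<\alpha<\beta<1$.*

Case (a), with $q=1$, includes expectiles at levels in $(1/2,1)$; see Bellini et al. (2014). Case (c) describes an insurer that uses CVaR itself but carries an independent normal risk that is not reinsured, however small its variance.

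## 4 The size of a reversal

Theorem 3.1 leaves open whether the comparative results hold approximately near CVaR. It also leaves open whether they hold there for the expected ceded loss. Both answers are negative.

**Theorem 4.1.** *Fix $X$ and $\delta$ as in Section 2, and let $\alpha,\varepsilon\in(0,1)$. There exist a law-invariant coherent risk measure $\varphi$ on $L^1$ and a concordance pair $(M_1,M_2)$ such that:*

*(a) $|\varphi(Y)-CVaR_\alpha(Y)|\le\varepsilon E|Y|$ for all $Y\in L^1$;*

*(b) $\pi_{M_1}(f(X))\le\pi_{M_2}(f(X))\le(1+\varepsilon)\pi_{M_1}(f(X))$ for all $f\in\mathcal C$;*

*(c) the optimal contracts $f_1,f_2$ are unique on $I$, each is a single layer, $f_1\le f_2$, and*
$$E[f_1(X)]<\varepsilon E[X],\qquad E[f_2(X)]>(1-\varepsilon)E[X].\tag{4.1}$$

*For the same $\varphi$, there is an Esscher pair whose optimal contracts all satisfy (4.1).*

The mechanism is substitution between layers. It is easiest to see with a discrete loss.

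**Example 4.1.** Let $\varphi=\max\{VaR_{0.005},CVaR_{0.01}\}$ and $\delta=0.06$. Let $X$ take the values $0,40,41,42$, with layers as follows.

| Layer | $S$ | $S^{M_1}$ | $S^{M_2}$ |
|---|---|---|---|
| $(0,40)$ | 0.0099 | 0.069 | 0.069 |
| $(40,41)$ | 0.0060 | 0.050 | 0.060 |
| $(41,42)$ | 0.0040 | 0.030 | 0.030 |

These prices come from the concordance pair $M_i=20\cdot\mathbb 1_{\{20V\le m_i(X)\}}$, where $m_i$ is the ratio of state prices to probabilities. Let $y_j\in[0,1]$ be the retained fraction of layer $j$, and let $b$ be the price of the second layer. Up to a constant, (2.2) equals
$$0.024(y_1+y_2-y_3)_+-0.01176\,y_1-(b-0.04164)\,y_2-0.00224\,y_3.$$
The unique minimizer is $(1,0,1)$ for $b=0.05$ and $(0,1,1)$ for $b=0.06$. The price increase raises the expected ceded loss from about 1.5% of $E[X]$ to about 97.5%.

## 5 The role of the assumptions

The next result shows that none of (A2), $\delta<1$ and (A4) can be deleted from Theorem 3.1.

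**Proposition 5.1.** *Let $X$ be as in Section 2. Statement (ii) of Theorem 3.1 fails in each case below.*

*(a) Let $\varphi=\min\{CVaR_\alpha,VaR_\alpha+c\}$ with $0<c<CVaR_\alpha(X)-VaR_\alpha(X)$. Then (A1), (A3) and (i) hold.*

*(b) Let $X$ be bounded, $\delta=1$ and $\varphi(Y)=\operatorname{ess\,sup}(Y-X/2)$. Then (A1)–(A3) and (i) hold.*

*(c) Let $\varphi=\min\{\rho_{h_1},\rho_{h_2}\}$ with $h_1(s)=s^3$ and $h_2(s)=(2s-1)_+$. Then (A1)–(A3) and (iii) hold.*

## 6 Conclusion

Under the assumptions of Section 2, the rule that a more concordant market factor leads to less reinsurance forces a star-shaped risk measure to be additive across the layers of the given loss. When additivity fails, the insurer substitutes between layers. The effect can outweigh the direct response to price, even arbitrarily close to CVaR. We have not characterized the risk measures for which only the expected ceded loss is monotone, nor those without reversals outside the star-shaped class.

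## A Proofs

### A.1 Reduction to price curves

Let $\mathcal R$ be the set of measurable $r:I\to[0,1]$, identified up to null sets, and put $R(x)=\int_0^xr$. Contracts correspond to $r=1-f'$. In the weak* topology of $L^\infty(I)$, the set $\mathcal R$ is compact and metrizable, and convergence means pointwise convergence of $R$. Write
$$\langle g,r\rangle=\int_I gr,\qquad \Phi(r)=\varphi(R(X)),\qquad \Lambda(r)=(1-\delta)\langle S,r\rangle+\delta\Phi(r).$$
By (A3), $\Phi$ is continuous. By (A1),
$$0\le\Phi(\tilde r)-\Phi(r)\le\int_I(\tilde r-r)\qquad\text{if }r\le\tilde r.\tag{A.1}$$

Let $\mathcal G$ be the cone of bounded, integrable, non-negative decreasing functions on $I$. For $g\in\mathcal G$, define
$$W(g)=\max_{r\in\mathcal R}\{\langle g,r\rangle-\Lambda(r)\},$$
and let $\mathcal O(g)$ be the set of maximizers. By (2.1) and (2.2), the optimal contracts under $M$ correspond to $\mathcal O(S^M)$.

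The function $W$ is convex and 1-Lipschitz in the $L^1$ norm. We use two elementary facts.

- **(F1)** If $g_n\to g$ in $L^1$ and $r_n\in\mathcal O(g_n)$, every limit point of $(r_n)$ lies in $\mathcal O(g)$.
- **(F2)** If $r\in\mathcal O(g)$, then $W(\tilde g)\ge W(g)+\langle\tilde g-g,r\rangle$. Consequently, at any $y$ where both $y\mapsto g_y\in L^1$ and $y\mapsto W(g_y)$ are differentiable, the latter has derivative $\langle\dot g_y,r\rangle$ for every $r\in\mathcal O(g_y)$.

The absence of reversals for price curves reads as follows.

**(NR)** For all $g_1\le g_2$ in $\mathcal G$ and $x\in I$, there exist $r_i\in\mathcal O(g_i)$ with $R_1(x)\le R_2(x)$.

**Lemma A.1.** *Let $g_1,g_2\in\mathcal G$ with $g_1\le g_2\le1$. Then $(g_1,g_2)$ is an $L^1$ limit of price curves of concordance pairs. If $g_1\ge S$, it is also such a limit for Esscher pairs. Consequently (i) implies (NR), and under (A4) so does (iii).*

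*Proof.* Write $g_i=k_i\circ S$ with distortion functions $k_1\le k_2$. For $n\ge1$, the functions
$$k_{i,n}(s)=\max\Big\{\inf_{0\le u\le s}[k_i(u)+n(s-u)],\ 1-n(1-s)\Big\}$$
are ordered, $n$-Lipschitz distortion functions. They converge to $k_i$ almost everywhere and are bounded by $k_i(s)+s$. They dominate the identity if $k_i$ does. By dominated convergence, we may therefore assume that $k_1,k_2$ are $n$-Lipschitz.

Put $m_i=k_i'(S(X))\in[0,n]$, so that $E[m_i\mathbb 1_{\{X>t\}}]=g_i(t)$. For $0<\theta<1/(2n)$, let
$$M_i=\theta^{-1}\mathbb 1_{\{V\le\theta m_i\}}.\tag{A.2}$$
These factors have the same distribution, and their price curves are exactly $g_i$. Moreover, $P(M_i>0,X>t)=\theta g_i(t)$. Hence the copulas obtained by linear interpolation in the first argument are ordered.

Now suppose $g_1\ge S$. Set $Z=1$ on $\{V\le\theta m_1\}$, $Z=2$ on $\{V>1-\theta^4m_2\}$, and $Z=0$ otherwise. Then $P(X>t\mid Z=i)=g_i(t)$ for $i=1,2$. Since $S$ is a mixture of the three conditional survival functions,
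$$P(X>t\mid Z=0)\le S(t)\le g_1(t)\le g_2(t).$$
Take $e^{t_1}=\theta^{-2}$ and $e^{t_2}=\theta^{-4}$. The two Esscher price curves mix the conditional survival functions with weights proportional to
$$(1-\theta-\theta^4,\ \theta^{-1},\ 1)\quad\text{and}\quad(1-\theta-\theta^4,\ \theta^{-3},\ \theta^{-4}).$$
They converge in $L^1$ to $g_1$ and $g_2$ as $\theta\downarrow0$.

For the last assertion, note that $\mathcal O(g)=\mathcal O(g\wedge1)$. Indeed, (A.1) and $S<1$ force $r=1$ on $\{g\ge1\}$ in both problems, and for such $r$ the objectives differ by a constant. Under (A4) we similarly have $\mathcal O(g)=\mathcal O(g\vee S)$, because both problems force $r=0$ on $\{g\le S\}$.

So if (NR) fails, it fails for a pair with $g_2\le1$, and under (A4) also with $g_1\ge S$. By (F1) and compactness, the failure at the same $x$ persists for all sufficiently close pairs. The constructions above then give a reversal. ∎

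### A.2 Proof of Theorem 3.1

Under (ii), formula (2.3) shows that the indicator of $\{g>(1-\delta)S+\delta h\circ S\}$ lies in $\mathcal O(g)$. It increases with $g$, which proves (i) and (iii). This is the argument of Chi et al. (2017).

By Lemma A.1, it remains to show that (NR) implies (ii). We assume (NR) for the rest of this subsection.

The first step converts the pointwise order into a layer-by-layer order, for price increases that are themselves decreasing. It adapts the classical symmetry of cross-price effects; see Topkis (1998) for increasing differences.

**Lemma A.2.** *For each $G\in\mathcal G$ there is an $\bar r_G\in\mathcal O(G)$ with the following property. Whenever $g\in\mathcal G$ and $G-g\in\mathcal G$, some $r\in\mathcal O(g)$ satisfies $r\le\bar r_G$.*

*Proof.* We first show that
$$W(g_1+d)-W(g_1)\le W(g_2+d)-W(g_2)\qquad(g_1,g_2,d\in\mathcal G,\ g_1\le g_2).\tag{A.3}$$
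For almost every $c>0$, (F2) shows that the derivative of $c\mapsto W(g_i+c\mathbb 1_{(0,x)})$ equals $R(x)$ for every maximizer. By (NR), the two derivatives are ordered. Integration gives (A.3) for $d=c\mathbb 1_{(0,x)}$. Telescoping gives it for finite sums of such functions, and these are dense in $\mathcal G$.

Let $\eta>0$, $r\in\mathcal O(g+\eta S)$ and $\tilde r\in\mathcal O(G+2\eta S)$. Let $w\ge0$ be continuously differentiable with compact support in $I$. Since the density is positive and continuous, $\eta S\pm\theta w\in\mathcal G$ for small $\theta>0$. Take
$$g_1=g+\eta S,\qquad g_2=g_1+\theta w,\qquad d=G-g+\eta S-\theta w.$$
Then (F2) and (A.3) yield
$$\theta\langle w,r\rangle\le W(g_2)-W(g_1)\le W(g_2+d)-W(g_1+d)\le\theta\langle w,\tilde r\rangle.$$
Hence $r\le\tilde r$.

Choose $\eta_n\downarrow0$ and a convergent sequence $\tilde r_n\in\mathcal O(G+2\eta_nS)$. Its limit $\bar r_G$ does not depend on $g$. By (F1), $\bar r_G\in\mathcal O(G)$, and any limit point of $r_n\in\mathcal O(g+\eta_nS)$ is as required. ∎

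Call $B\subset I$ *elementary* if it is a non-empty finite union of disjoint compact intervals of positive length. The second step shows that, for almost every shift of a Lipschitz price curve, $\bar r_G$ consists of finitely many full layers.

**Lemma A.3.** *Let $B$ be elementary, let $\max B<b<\omega$, and put $e=\mathbb 1_{(0,b)}$. Suppose $g\in\mathcal G$ is Lipschitz on each interval of $B$. For almost every $c>0$, the function $\bar r_{g+ce}$ agrees almost everywhere on $B$ with the indicator of a finite union of intervals.*

*Proof.* Let $\ell>0$ be a common Lipschitz constant. The convex function $c\mapsto W(g+ce)$ has a second-order expansion at almost every $c$. Fix such a $c$, and write $G=g+ce$ and $\bar r=\bar r_G$. By (F2), there is a constant $C$ such that, for small $\epsilon\in(0,c)$,
$$W(G)-W(G-\epsilon e)\ge\epsilon\int_0^b\bar r-C\epsilon^2.\tag{A.4}$$

We pass from $G-\epsilon e$ to $G$ through curves with a moving flat piece. For $y\ge0$, put
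$$G_y=\min\{G,\max\{G-\epsilon e,y\}\},\qquad F_y=\{t\in(0,b):y<G(t)<y+\epsilon\}.$$
Then $G_0=G-\epsilon e$, and $G_y=G$ for large $y$. Both $G_y$ and $G-G_y=\min\{\epsilon e,(G-y)_+\}$ lie in $\mathcal G$. Lemma A.2 provides $r_y\in\mathcal O(G_y)$ with $r_y\le\bar r$.

The price $G_y$ is constant on the interval $F_y$. It follows that, on $F_y$, the function $r_y$ is the indicator of a terminal subinterval $T_y$, possibly empty. Otherwise, move all its mass in $F_y$ to the right end of $F_y$. This preserves the premium and lowers $R$ pointwise. It therefore does not increase $\Phi$, and it strictly decreases $(1-\delta)E[R(X)]$, contradicting optimality.

The map $y\mapsto G_y$ is Lipschitz into $L^1$, with derivative $\mathbb 1_{F_y}$ at all but countably many $y$. By (F2),
$$W(G)-W(G-\epsilon e)=\int_0^\infty|T_y|\,dy.\tag{A.5}$$

Let $U$ be the union of all open subintervals of $(0,b)$ on which $\bar r=1$ almost everywhere. Then $\bar r\ge\mathbb 1_U$, and the interior of each $T_y$ lies in $U$.

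Take any $\nu\ge0$ distinct right endpoints $b_1,\dots,b_\nu$ of components of $U$ that lie in the interior of $B$. For small $\epsilon$, the intervals $H_j=(b_j-\epsilon/(2\ell),b_j)$ are disjoint and contained in $U\cap B$. If
$$G(b_j)-\epsilon/2<y<G(b_j),$$
then $H_j\subset F_y$ and $b_j$ is an interior point of $F_y$. Since $b_j\notin U$, the terminal interval $T_y$ cannot meet $H_j$.

Fubini's theorem gives $\int_0^\infty|F_y\cap U|\,dy=\epsilon|U|$. Hence (A.5) implies
$$W(G)-W(G-\epsilon e)\le\epsilon|U|-\frac{\nu\epsilon^2}{4\ell}.$$
Comparison with (A.4) as $\epsilon\downarrow0$ shows first that $\bar r=\mathbb 1_U$ on $(0,b)$, and then that $\nu\le4\ell C$. Thus only finitely many components of $U$ meet $B$. ∎

We next consider the linear minorants of $\Phi$. For bounded measurable $v\ge0$, define
$$K=\{p\in\mathcal G:\langle p,r\rangle\le\Phi(r)\text{ for all }r\in\mathcal R\},\qquad \sigma(v)=\max_{p\in K}\langle p,v\rangle.$$
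The set $K$ contains $0$, and its elements are at most $1$ by (A.1). They also satisfy $\int_x^\omega p\le\Phi(\mathbb 1_{(x,\omega)})$, which tends to $0$ as $x\uparrow\omega$ by (A3). Helly's selection theorem now shows that $K$ is compact in $L^1$. Hence the maximum is attained, and $\sigma$ is continuous along bounded weak* convergent sequences.

The next lemma is the only place where star-shapedness is used.

**Lemma A.4.** *Let $B$ be elementary, and let $u\ge0$ be continuous on $B$. Suppose $\int_Bur\le\Phi(r)$ for every $r\in\mathcal R$ vanishing off $B$. Define*
$$\hat u(t)=\max\{u(s):s\in B,\ s\ge t\},$$
*with $\hat u(t)=0$ for $t>\max B$. Then $\hat u\in K$.*

*Proof.* Clearly $\hat u\in\mathcal G$. Fix $r\in\mathcal R$ and $\epsilon>0$. Take a partition $0=t_0<\dots<t_n=\max B$ whose interior points are not endpoints of $B$, and put $\mu_j=\int_{t_{j-1}}^{t_j}r$. For $1\le j<n$, choose an interval $E_j\subset B\cap[t_j,\infty)$ of positive length on which $u\ge\hat u(t_j)-\epsilon$. Let
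$$\tilde r=\sum_{j<n}\mu_j\mathbb 1_{E_j}/|E_j|.$$
Mass has only been moved to the right or discarded, so $\int_0^x\tilde r\le R(x)$ for all $x$. For small $\lambda>0$ we have $\lambda\tilde r\in\mathcal R$, and (A1) and (A2) give
$$\lambda\sum_{j<n}\mu_j(\hat u(t_j)-\epsilon)\le\lambda\int_Bu\tilde r\le\Phi(\lambda\tilde r)\le\Phi(\lambda r)\le\lambda\Phi(r).$$
Divide by $\lambda$, and let the mesh and $\epsilon$ tend to zero. This gives $\langle\hat u,r\rangle\le\Phi(r)$. ∎

**Lemma A.5.** *Let $B$ be elementary. Let $v$ be bounded and measurable, positive on $B$ and zero elsewhere. Then*
$$\sigma(\mathbb 1_B)=\Phi(\mathbb 1_B),\qquad \sigma(\mathbb 1_B+v)=\sigma(\mathbb 1_B)+\sigma(v).\tag{A.6}$$

*Proof.* Let $K_n$ consist of the elements of $K$ that are $n$-Lipschitz on each interval of $B$. By Helly's theorem, some $p=p_n$ maximizes $\langle p,v\rangle$ over $K_n$. We claim that
$$\Phi(\mathbb 1_B)\le\langle p,\mathbb 1_B\rangle+1/n.\tag{A.7}$$

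Put $w(t)=\operatorname{dist}(S(t),S(B)\cup\{0\})$. This function vanishes exactly on $B$, and $S-w\in\mathcal G$. For $g=\delta p+(1-\delta)(S-w)$ we have
$$\langle g,r\rangle-\Lambda(r)=\delta\big(\langle p,r\rangle-\Phi(r)\big)-(1-\delta)\langle w,r\rangle\le0.\tag{A.8}$$
Thus $W(g)=0$. Moreover, every $r\in\mathcal O(g)$ vanishes off $B$ and satisfies $\Phi(r)=\langle p,r\rangle$.

Let $\eta>0$ and apply Lemma A.3 to $g+\eta S$. We obtain $G=g+\eta S+ce$ with $0<c<\eta$ such that, on $B$, the function $\bar r_G$ is the indicator of finitely many intervals. We show that $p$ falls at the maximal rate $n$ wherever $\bar r_G$ vanishes in $B$.

Suppose instead that $\bar r_G=0$ almost everywhere on $[a,a']\subset B$, but $p(a)-p(a')<n(a'-a)$. Define
$$z(t)=\min\{p(a)+n(t-a),\ p(a')+n(a'-t)\}-p(t)$$
on $[a,a']$, and $z=0$ elsewhere. Then $z$ is Lipschitz, non-negative, and positive just to the right of $a$.

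On $[a,a']$ we have $w=0$, and $-S'$ is bounded away from zero. So for small $\theta\in(0,1)$, both $g+\delta\theta z$ and $G-g-\delta\theta z$ lie in $\mathcal G$. By Lemma A.2, some $r\in\mathcal O(g+\delta\theta z)$ satisfies $r\le\bar r_G$. Then $\langle z,r\rangle=0$, and hence $W(g+\delta\theta z)\le W(g)=0$.

In view of (A.8), the function $u=p+\theta z$ satisfies the hypothesis of Lemma A.4. It is $n$-Lipschitz on each interval of $B$, being a convex combination of $p$ and $p+z$. The same is then true of $\hat u$. Therefore $\hat u\in K_n$ and
$$\langle\hat u,v\rangle\ge\langle u,v\rangle>\langle p,v\rangle,$$
a contradiction.

Since $p$ is decreasing with values in $[0,1]$, we conclude that $\int_B(1-\bar r_G)\le1/n$. Let $\eta\downarrow0$. By (F1), some $r\in\mathcal O(g)$ has $\int_B(1-r)\le1/n$. Then (A.1) gives
$$\Phi(\mathbb 1_B)\le\Phi(r)+1/n=\langle p,r\rangle+1/n,$$
which proves (A.7).

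Extend any $\tilde p\in K$ by zero beyond $\omega$. Its averages $n\int_t^{t+1/n}\tilde p$ belong to $K_n$ and converge to $\tilde p$ in $L^1$. Hence $\langle p_n,v\rangle\to\sigma(v)$. A limit point $p_\infty\in K$ of $(p_n)$ therefore satisfies
$$\langle p_\infty,v\rangle=\sigma(v),\qquad \langle p_\infty,\mathbb 1_B\rangle\ge\Phi(\mathbb 1_B)\ge\sigma(\mathbb 1_B).$$
Together with the subadditivity of $\sigma$, this proves (A.6). ∎

We can now prove (ii). Let $r\in\mathcal R$ satisfy $\kappa\le r\le1-\kappa$ for some $\kappa>0$. Take compact intervals increasing to $I$, and partition the $n$th into cells of length at most $1/n$. In each cell $\Delta$, let $r_\Delta$ be the average of $r$, and choose the concentric compact subinterval of length $r_\Delta|\Delta|$. Let $B_n$ be the union of these subintervals. Let $v_n$ equal $(1-r_\Delta)/r_\Delta$ on each of them and zero elsewhere.

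The $v_n$ are uniformly bounded, and $\mathbb 1_{B_n}\to r$ and $v_n\to1-r$ in the weak* sense. Passing to the limit in (A.6) gives
$$\sigma(r)=\Phi(r),\qquad \sigma(1)=\sigma(r)+\sigma(1-r).$$
Fix $p\in K$ attaining $\sigma(1)$. The inequalities $\langle p,r\rangle\le\sigma(r)$ and $\langle p,1-r\rangle\le\sigma(1-r)$ add up to an equality, so both are equalities. Thus $\Phi(r)=\langle p,r\rangle$, and by continuity this holds on all of $\mathcal R$.

Set $h=p\circ S^{-1}$ on $(0,1)$, with $h(0)=0$ and $h(1)=1$. By (2.3), statement (ii) follows. ∎

### A.3 Proof of Corollary 3.1

In case (a), $\varphi$ is continuous on $L^q$, and $\varphi(Y)=\max_{\zeta\in\mathcal Q}E[\zeta Y]$, where $\mathcal Q$ is the set of all probability densities $\zeta$ in the dual space with $E[\zeta\,\cdot\,]\le\varphi$ (Ruszczyński and Shapiro, 2006). Conditions (A1)–(A3) are then immediate in all four cases.

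To verify (A4) in cases (a)–(c), let $Y=R(X)$ with $r\ne0$. We find a non-constant increasing function $m\ge0$ with $E[m(X)]=1$ such that
$$\varphi(\tilde Y)\ge\varphi(Y)+E[m(X)(\tilde Y-Y)]\tag{A.9}$$
for all retained losses $\tilde Y$.

- In (a), law invariance makes $\mathcal Q$ closed under rearrangement. By the Hardy–Littlewood inequality, a maximizer at $Y$ can be taken to be an increasing function of $X$. It is non-constant. Indeed, $\mathcal Q$ has a non-constant element, whose increasing rearrangement has positive covariance with $Y$.
- In (b), take $m(X)=e^{\gamma Y}/E[e^{\gamma Y}]$ and use Jensen's inequality.
- In (c), take $m(X)=\alpha^{-1}P(Y+N>VaR_\alpha(Y+N)\mid X)$ and use the dual formula for CVaR.

For such an $m$ we have $E[m(X)\mathbb 1_{\{X>t\}}]>S(t)$ on $I$. By (A.9), $\Phi(r)-\langle S,r\rangle$ is strictly increasing on $\mathcal R\setminus\{0\}$. By continuity along rays, it is strictly increasing on $\mathcal R$. This is (A4).

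It remains to exclude (ii). In (a), statement (ii) would make $\varphi$ additive on increasing Lipschitz functions of $X$. By continuity, it would be additive on all increasing functions of $X$ in $L^q$. Every comonotonic pair is distributed as a pair of such functions, so $\varphi$ would be comonotonic additive.

In (b) and (c), apply (A.9) with $Y=\lambda X$ and $\tilde Y=0$, and call the resulting function $m_\lambda$. Dominated convergence gives
$$\varphi(\lambda X)/\lambda\le E[m_\lambda(X)X]\to E[X]\qquad(\lambda\downarrow0).$$
Under (ii), the left side would equal $\varphi(X)$, which exceeds $E[X]$ by (A4).

In (d), $\Phi$ is the maximum of two linear functionals whose difference takes both signs on $\mathcal R$. It is therefore not linear. ∎

### A.4 Proof of Theorem 4.1

Choose disjoint compact intervals $J_1,J_2,J_3\subset I$ of positive length, ordered from left to right, with
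$$\int_{J_1}S>(1-\varepsilon)E[X],\qquad |J_2|\le|J_1|.$$
Choose non-negative $\xi_0,\dots,\xi_3\in C^2[0,1]$ as follows. For $j\ge1$, the function $\xi_j$ is positive exactly on the interior of $S(J_j)$, and $\int_I\xi_j\circ S=1$. The function $\xi_0$ is positive exactly on $(0,1)\setminus\bigcup_jS(J_j)$. Define
$$h_0(s)=(1-\eta)\min\{1,s/\alpha\}+\eta(2s-s^2),\qquad h_\pm=h_0\pm\tau(\xi_1+\xi_2-\xi_3).$$

Take $\eta>0$ small, and then $\tau>0$ small. The $h_\pm$ are then concave distortion functions whose derivatives are within $\varepsilon$ of $\alpha^{-1}\mathbb 1_{(0,\alpha)}$ almost everywhere. Hence $\varphi=\max\{\rho_{h_+},\rho_{h_-}\}$ is law-invariant and coherent, and it satisfies (a).

For $\theta\in\{1/4,3/4\}$, let
$$k_\theta(s)=(1-\delta)s+\delta h_0(s)+\delta\tau\big(\xi_0+\tfrac12\xi_1+\theta\xi_2+\tfrac12\xi_3\big)(s).$$
For small $\tau$, these are Lipschitz distortion functions with
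$$s\le k_{1/4}(s)\le k_{3/4}(s)\le(1+\varepsilon)k_{1/4}(s).$$
Construction (A.2) realizes the curves $k_\theta\circ S$ exactly by a concordance pair, which satisfies (b).

Put $y_j=\langle\xi_j\circ S,r\rangle$. Then
$$\frac{\Lambda(r)-\langle k_\theta\circ S,r\rangle}{\delta\tau}=|y_1+y_2-y_3|-y_0-\tfrac12y_1-\theta y_2-\tfrac12y_3.$$
Use $|y|\ge3y/8$ when $\theta=1/4$, and $|y|\ge5y/8$ when $\theta=3/4$. The resulting lower bounds are
$$-y_0-\tfrac18y_1+\tfrac18y_2-\tfrac78y_3\qquad\text{and}\qquad-y_0+\tfrac18y_1-\tfrac18y_2-\tfrac98y_3.$$
Their unique minimizers over $\mathcal R$ are $1-\mathbb 1_{J_2}$ and $1-\mathbb 1_{J_1}$, respectively. At both points $y_1+y_2-y_3=0$, so the bounds are attained. Therefore
$$f_1(x)=|J_2\cap(0,x)|,\qquad f_2(x)=|J_1\cap(0,x)|,$$
and (c) follows from the choice of the intervals. The assertion for Esscher pairs follows from Lemma A.1 and (F1), since the inequalities in (4.1) are strict. ∎

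### A.5 Proof of Proposition 5.1

The stated conditions among (A1)–(A3) are immediate in each case.

(a) We have $\varphi(\lambda X)=\lambda\,CVaR_\alpha(X)$ for small $\lambda>0$, but not for $\lambda=1$. So (ii) fails. Put
$$a_V=(1-\delta)S+\delta\mathbb 1_{\{S>\alpha\}},\qquad a_C=(1-\delta)S+\delta\min\{1,S/\alpha\}.$$
Then $W=\max\{W_C,W_V-\delta c\}$, where $W_j(g)=\int_I(g-a_j)_+$. Since $a_V\le a_C$, the difference $W_V-W_C$ increases with $g$. Select $r=\mathbb 1_{\{g>a_V\}}$ when this difference is at least $\delta c$, and $r=\mathbb 1_{\{g>a_C\}}$ otherwise. This selection is optimal and increases with $g$, so (i) holds.

(b) Here $\varphi(X/2)=0<\varphi(X)$, so (ii) fails. For every market factor,
$$L_f\ge E[M(R_f(X)-X/2)]+E[Mf(X)]=E[MX]/2,$$
with equality at $f(x)=x/2$. This contract is always optimal, so no reversal occurs.

(c) The difference $h_1-h_2$ takes both signs, so $\Phi$ is not linear. Both distortions lie below the identity. Hence $\langle g,r\rangle-\Lambda(r)$ increases with $r$ whenever $g\ge S$. The price curves of an Esscher pair satisfy $g\ge S$, so $f=0$ is optimal under both factors. ∎
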